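# A SHORT PROOF OF STABILITY UNDER PERTURBATIONS FOR LONG-RUN AVERAGE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory, Mammadov and Manic proved that, under a controllability assumption, a perturbation of size $\varepsilon$ in the dynamics changes the value of the linear programming (LP) problem associated with a long-run average optimal control problem by $O(\varepsilon)$, uniformly in the number of constraints retained. We prove this under the same assumption and without duality, by writing down the required feasible measures. The constant and the upper bound on $\varepsilon$ that we obtain are best possible. As in the original theorem, the estimate applies to the control problem itself whenever its value equals the LP value.

*2010 Mathematics Subject Classification.* 49K40, 90C31, 90C34.

*Key words and phrases.* Stability under perturbations, long-run average cost, occupational measures.

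## 1. Introduction

Let $U$ be a compact metric space and let $Y\subset\mathbf R^m$ be a compact set with nonempty interior. We study the system

$$y'(t)=f_0(u(t),y(t))+\varepsilon f_1(u(t),y(t)),\qquad u(t)\in U,\quad y(t)\in Y,\tag{1.1}$$

where $\varepsilon\ge0$, the controls are measurable, and $f_0,f_1:U\times\mathbf R^m\to\mathbf R^m$ are continuous and Lipschitz in $y$. Given a continuous cost $q$, the long-run average optimal control (LRAOC) problem is to find

$$G^*(\varepsilon)=\inf_{(u(\cdot),y(\cdot))}\ \liminf_{T\to\infty}\frac1T\int_0^Tq(u(t),y(t))\,dt,\tag{1.2}$$

the infimum being over the pairs that satisfy (1.1).

Fix $C^1$ functions $\phi_1,\phi_2,\dots$ on $\mathbf R^m$, for instance the nonconstant monomials. For $N\in\{1,2,\dots,\infty\}$, put

$$G^N(\varepsilon)=\min_{\gamma\in W_N(\varepsilon)}\int_{U\times Y}q\,d\gamma,\tag{1.3}$$

where $W_N(\varepsilon)$ consists of the probability measures $\gamma$ on $U\times Y$ such that

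$$\int_{U\times Y}\nabla\phi_i(y)^T\big[f_0(u,y)+\varepsilon f_1(u,y)\big]\,\gamma(du,dy)=0\qquad\text{for all integers } 1\le i\le N.$$

This is a semi-infinite LP (SILP) problem for finite $N$ and an infinite-dimensional LP (IDLP) problem for $N=\infty$. Under suitable conditions on the system and on the sequence $\{\phi_i\}$ (see [2, 4]),

$$G^*(\varepsilon)=G^\infty(\varepsilon).\tag{1.4}$$

The main theorem of Gaitsgory, Mammadov and Manic [3, Theorem 3.3 and Corollary 3.4] concerns systems for which $\operatorname{co}f_0(U,y)$ contains the ball of radius $r>0$ about the origin for every $y\in Y$. If $|q|\le M$ and $\|f_1\|\le M_1$ on $U\times Y$, it gives

$$|G^N(\varepsilon)-G^N(0)|\le\frac{4MM_1}{r}\,\varepsilon,\qquad 0<\varepsilon<\frac r{2M_1},$$

for all finite $N$. It gives the same bound for $G^*$ under (1.4), which is a standing assumption in [3]. The proof there, the only one we know, has five stages: strong duality, a regularity condition and its persistence under perturbation, existence of dual solutions, a gradient bound for those solutions, and the limit $N\to\infty$.

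None of these stages is needed here. Under the same assumption on $f_0$, we show that

$$|G^N(\varepsilon)-G^N(0)|\le\frac{(\max q-\min q)\,M_1}{r}\,\varepsilon,\qquad 0\le\varepsilon<\frac r{M_1},\quad 1\le N\le\infty,\tag{1.5}$$

the extrema being taken over $U\times Y$. Thus the constant is at least halved and the interval is doubled. The idea is that the average of the perturbing term against one measure can be reproduced, or cancelled, by the average of the unperturbed term against another. Adding one such measure removes the perturbation, and adding a geometric series of them introduces it.

Both devices have precedents. The series is a Neumann series, of the kind that underlies Robinson's perturbation theory for convex processes and linear systems [8, 9], and it is related to Rådström's cancellation law for convex sets [7]. Mixing a measure with a correcting one is a familiar way to handle changes in the right-hand side of finitely many constraints; see, e.g., [6, Lemma 5.5]. Other quantitative stability results for semi-infinite and moment problems, under well-posedness or Slater-type conditions, are given in [1, 10]. Our contribution is to observe that these devices work under a pointwise condition that involves no norm on the space of constraints. The number of constraints then plays no role.

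Section 2 proves the estimate for an abstract LP problem, and Section 3 deduces (1.5) from it. The same abstract estimate yields the results of [3] for fixed $N$ under weaker hypotheses. Their proofs, which are not needed for (1.5), are in Section 4.

We close with notation and two standard facts. For a nonempty compact metric space $X$, let $\mathcal P(X)$ be the set of Borel probability measures on $X$ with the weak\* topology. The space $\mathcal P(X)$ is compact, and the finitely supported measures are dense in it [5, Chapter II, §6]. We write $\gamma(h)=\int_Xh\,d\gamma$, integrating vector functions coordinatewise. The sequence space $\mathbf R^\infty$ carries the product topology.

## 2. Perturbations of LP problems over probability measures

Let $1\le N\le\infty$, and let $q:X\to\mathbf R$ and $h^0,h^1:X\to\mathbf R^N$ be continuous. Put

$$W_N(\varepsilon)=\{\gamma\in\mathcal P(X):\gamma(h^0+\varepsilon h^1)=0\},\qquad G^N(\varepsilon)=\min_{\gamma\in W_N(\varepsilon)}\gamma(q),\tag{2.1}$$

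and $\omega=\max_Xq-\min_Xq$. The set $W_N(\varepsilon)$ is compact, so the minimum is attained whenever this set is nonempty. The set

$$C=\{\gamma(h^0):\gamma\in\mathcal P(X)\}$$

is convex and compact, and it contains $\operatorname{co}h^0(X)$.

**Definition 2.1.** Given $\kappa>0$, we say that $h^1$ is *$\kappa$-dominated* by $h^0$ if both $h^1(x)$ and $-h^1(x)$ belong to $\kappa C$ for every $x\in X$.

**Theorem 2.2.** *If $h^1$ is $\kappa$-dominated by $h^0$ and $0\le\varepsilon<1/\kappa$, then $W_N(\varepsilon)\neq\emptyset$ and*

$$|G^N(\varepsilon)-G^N(0)|\le\kappa\omega\varepsilon.$$

For the proof, we first extend domination from points to measures.

**Lemma 2.3.** *If $h^1$ is $\kappa$-dominated by $h^0$, then for every $\gamma\in\mathcal P(X)$ there are $\gamma^+,\gamma^-\in\mathcal P(X)$ with*

$$\gamma(h^1)=\kappa\,\gamma^+(h^0)=-\kappa\,\gamma^-(h^0).\tag{2.2}$$

*Proof.* The measures $\gamma$ with $\pm\gamma(h^1)\in\kappa C$ form a closed convex set that contains every Dirac measure. This set is therefore all of $\mathcal P(X)$. □

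*Proof of Theorem 2.2.* By (2.2), $\frac12(\gamma^++\gamma^-)\in W_N(0)$ for any $\gamma$, so $W_N(0)\ne\emptyset$. Put $\theta=\kappa\varepsilon<1$.

1. Given $\gamma\in W_N(\varepsilon)$, let

$$\nu=\frac{\gamma+\theta\gamma^+}{1+\theta}.$$

By (2.2), $(1+\theta)\,\nu(h^0)=\gamma(h^0)+\varepsilon\gamma(h^1)=0$. Hence $\nu\in W_N(0)$.

2. Given $\gamma\in W_N(0)$, let $\gamma_0=\gamma$, $\gamma_{k+1}=(\gamma_k)^-$, and

$$\nu=(1-\theta)\sum_{k=0}^\infty\theta^k\gamma_k\in\mathcal P(X).$$

Each coordinate of $h^0$ and $h^1$ is bounded, so we may integrate term by term. By (2.2), the resulting series telescopes:

$$\nu(h^0+\varepsilon h^1)=(1-\theta)\sum_{k=0}^\infty\Big[\theta^k\gamma_k(h^0)-\theta^{k+1}\gamma_{k+1}(h^0)\Big]=(1-\theta)\,\gamma(h^0).\tag{2.3}$$

The right-hand side is zero. Hence $\nu\in W_N(\varepsilon)$, and in particular $W_N(\varepsilon)\ne\emptyset$.

3. In both constructions $\nu-(1-\theta)\gamma$ is a nonnegative measure of mass $\theta$. (For the first, use $1/(1+\theta)\ge1-\theta$.) Consequently,

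$$\nu(q)\le(1-\theta)\gamma(q)+\theta\max_Xq\le\gamma(q)+\theta\omega.$$

Taking $\gamma$ optimal gives $G^N(0)\le G^N(\varepsilon)+\theta\omega$ in step 1, and $G^N(\varepsilon)\le G^N(0)+\theta\omega$ in step 2. □

The theorem contains the following result, which is [3, Theorem 2.2]. The deduction is given in Section 4.

**Corollary 2.4.** *Let $N<\infty$. Assume the regularity condition: the only $v\in\mathbf R^N$ with $v^Th^0(x)\ge0$ for all $x\in X$ is $v=0$. Then there are $L,\bar\varepsilon>0$ such that $|G^N(\varepsilon)-G^N(0)|\le L\varepsilon$ for $0\le\varepsilon<\bar\varepsilon$.*

**Remark 2.5.** Identity (2.3) holds for every starting measure $\gamma\in\mathcal P(X)$. Hence, under the hypotheses of Theorem 2.2, $h^1$ is $\kappa/(1-\kappa\varepsilon)$-dominated by $h^0+\varepsilon h^1$. Applying the theorem to this pair gives

$$|G^N(\varepsilon')-G^N(\varepsilon)|\le\frac{\kappa\omega}{1-\kappa\varepsilon}\,(\varepsilon'-\varepsilon),\qquad0\le\varepsilon\le\varepsilon'<1/\kappa.$$

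This is an explicit form of the Lipschitz property noted in [3, Remark 2.9].

## 3. Stability of the SILP, IDLP and LRAOC problems

Problem (1.3) is problem (2.1) with

$$X=U\times Y,\qquad h_i^0(u,y)=\nabla\phi_i(y)^Tf_0(u,y),\qquad h_i^1(u,y)=\nabla\phi_i(y)^Tf_1(u,y).$$

We treat the two controllability hypotheses of [3] in turn. The weaker one gives an estimate for each fixed $N$.

**Definition 3.1.** The unperturbed system is *locally approximately controllable* in $Y$ if some set $Y^0\subset Y$, whose closure has nonempty interior, has the following property: each point of $Y^0$ can be steered to each other point of $Y^0$ along a solution of (1.1) with $\varepsilon=0$.

**Corollary 3.2** ([3, Theorem 3.2]). *Let $N<\infty$, and let $\nabla\phi_1,\dots,\nabla\phi_N$ be linearly independent as functions on every nonempty open set. If the unperturbed system is locally approximately controllable in $Y$, then the regularity condition holds. Hence so does the estimate of Corollary 2.4, with constants that may depend on $N$.*

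The proof is in Section 4. The stronger hypothesis gives the main theorem.

**Assumption I.** For some $r>0$ and all $y\in Y$, the set $\operatorname{co}f_0(U,y)$ contains the closed ball of radius $r$ centred at the origin of $\mathbf R^m$.

Fix $M_1>0$ such that $\|f_1\|\le M_1$ on $U\times Y$, and recall that $\omega=\max_{U\times Y}q-\min_{U\times Y}q$.

**Theorem 3.3.** *Under Assumption I, for all $1\le N\le\infty$ and $0\le\varepsilon<r/M_1$, the set $W_N(\varepsilon)$ is nonempty and*

$$|G^N(\varepsilon)-G^N(0)|\le\frac{\omega M_1}{r}\,\varepsilon.$$

*Proof.* Put $\kappa=M_1/r$, and fix $(u,y)\in U\times Y$ and a sign. The vector $\pm f_1(u,y)/\kappa$ has norm at most $r$, so it is a finite convex combination $\sum_ja_jf_0(u_j,y)$ with $u_j\in U$. Multiplying by $\nabla\phi_i(y)^T$ for each $i$ gives

$$\pm h^1(u,y)=\kappa\sum_ja_j\,h^0(u_j,y)\in\kappa C.$$

Thus $h^1$ is $\kappa$-dominated by $h^0$, and Theorem 2.2 applies. □

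**Corollary 3.4.** *Let Assumption I hold and let $0\le\varepsilon<r/M_1$. If (1.4) holds at $0$ and at $\varepsilon$, then*

$$|G^*(\varepsilon)-G^*(0)|\le\frac{\omega M_1}{r}\,\varepsilon.$$

*Proof.* Take $N=\infty$ in Theorem 3.3. □

Since $\omega\le2M$, these two statements contain Theorem 3.3 and Corollary 3.4 of [3].

**Remark 3.5.** Neither the constant $\omega M_1/r$ nor the threshold $r/M_1$ can be improved in general. Take

$$U=Y=[-1,1],\qquad f_0=ru,\qquad f_1\equiv M_1,\qquad q=|u|,\qquad\phi_i(y)=y^i,$$

so that $\omega=1$. The first constraint reads $\int u\,d\gamma=-\varepsilon M_1/r$. It cannot be met if $\varepsilon>r/M_1$. For $\varepsilon\le r/M_1$ it forces $\gamma(q)\ge\varepsilon M_1/r$, and the Dirac measure at $(-\varepsilon M_1/r,\,0)$ attains this value while satisfying all the constraints. Hence $G^N(\varepsilon)=\varepsilon M_1/r$ for every $N$.

**Remark 3.6.** Hypothesis (1.4), which Corollary 3.4 shares with [3], cannot simply be dropped. Take

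$$U=\{-1,0,1\},\qquad Y=[0,1]\cup\{2\},\qquad f_0=u,\qquad f_1\equiv1,\qquad q=\min\{1,|y-2|\}.$$

Assumption I holds with $r=1$, and resting at $y=2$ gives $G^*(0)=0$. For $0<\varepsilon<1$ no trajectory can rest at $2$, while switching between $u=\pm1$ keeps a trajectory in $[0,1]$. Hence $G^*(\varepsilon)=1$.

## 4. Proofs of Corollaries 2.4 and 3.2

*Proof of Corollary 2.4.* Suppose that the origin is not an interior point of the convex set $C\subset\mathbf R^N$. The separation theorem then gives $v\ne0$ with $v^Tz\ge0$ for all $z\in C$. Since $h^0(X)\subset C$, this contradicts regularity. So $C$ contains a ball about the origin. As $h^1$ is bounded, it is $\kappa$-dominated by $h^0$ for some $\kappa>0$, and Theorem 2.2 applies. □

*Proof of Corollary 3.2.* This argument is the one in [3], and we include it for completeness. Suppose that $v^Th^0\ge0$ on $U\times Y$, and put $\eta=\sum_{i=1}^Nv_i\phi_i$. Then $\nabla\eta^Tf_0\ge0$ on $U\times Y$, so $\eta$ is nondecreasing along solutions of (1.1) with $\varepsilon=0$. Any two points of $Y^0$ are joined by such solutions in both directions. Hence $\eta$ is constant on $Y^0$, and therefore on its closure. It follows that $\sum_iv_i\nabla\phi_i$ vanishes on a nonempty open set, and so $v=0$. □
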